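# On Trees of Depth r, a Solvable Finite-State Task Needs O(1) or r/j + O(1) Contextual Recursive Cascade Correlation Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $r+1$ hidden units, every context window of Contextual Recursive Cascade Correlation (CRCC) covers an input of depth $r$. We determine how far this number can be lowered for a given task. The tasks are those whose outputs a finite-state recursive checker can verify and which CRCC can solve at all. Transition functions are unrestricted and may depend on the bound on the input. On trees of bounded outdegree, the optimal number of units is either bounded or $r/j+O(1)$ for a computable integer $j\ge1$, and every $j$ occurs. In terms of the number $n$ of vertices it is bounded, $\Theta(\log n)$, or $\Theta(n^{1/e})$ for an integer $e\geq 1$. With indegree two the depth law fails: every rational slope in $[0,1]$ occurs, as do $\sqrt r$ and $\log r$, and boundedness is undecidable.

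## 1 Introduction

A recursive network computes the state of a vertex from its descendants. In CRCC, each new unit may also read the frozen units at the parents. Micheli, Sona and Sperduti [10] computed the resulting context windows and showed, in their Proposition 2, that $r+1$ units make every window reach all vertices of a structure of depth $r$. Universal approximation on a class of acyclic graphs was later proved in [5]. These results serve all tasks at once. A particular task may need much less context, especially if it admits several correct outputs.

Our aim is to find exactly how much less. For solvable finite-state tasks on trees, with unrestricted transition functions, the bound $r+1$ can be lowered to a constant or divided by an integer, up to an additive constant. Nothing else is possible (Theorem 1). For example, a task that can be solved with $0.49r$ units for large $r$ can be solved with $r/3+O(1)$, and one that can be solved with $o(r)$ units needs only $O(1)$. For checkers with $q$ states the largest finite divisor is $2^{\Theta(q)}$. We also classify the dependence on size (Theorem 2) and show that the restriction to trees is necessary (Theorem 3).

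The closest earlier work belongs to two other areas. For regular specifications on infinite sequences, it is decidable whether bounded lookahead suffices [7], and the optimal bound can be exponential [6, 8]. Finite words are treated in [2], and top-down tree transducers in [9]. These papers ask whether a solution exists and how large a constant delay must be. Theorem 1 also gives the growth of the lookahead, to within an additive constant, when no constant suffices. We know of no earlier result of this precision, even for sequences.

In distributed computing, locally checkable problems on trees have gaps between the rates $\log n$ and $n^{1/e}$ [3, 4]. Theorem 2 is the counterpart of those results for a model with global validity conditions, unlimited sight of descendants and no identifiers.

We borrow several ideas. Fixing a state after inspecting a long block comes from [4, 6, 8], and thinning a set by colours is the ruling-set technique of [1]. Our examples adapt the guessing and error-pointing games of [8], the nested paths of [4], and the machine simulations on grids of [11].

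## 2 Structured Domains and Tasks

Inputs are directed positional acyclic graphs (DPAGs) with a supersource $s$, outdegree at most $out$, and labels $l(v)$ in a finite alphabet $\Sigma$. We write $v\cdot i$ for the child of $v$ in position $i$, or $nil$ if there is none. The *depth* is $\max_v\mathrm{dist}(s,v)$. Put $\Delta=out+1$.

A *tree* is a DPAG of indegree at most one. In a tree $T$, the labelled positional subtree at $v$ is $T_v$, and the $i$-th ancestor of $v$ is $v^i$, possibly $nil$. We put $T_{nil}=nil$.

**Definition 1 (Task).** A *finite-state task* consists of a finite output alphabet $Y$, a finite state set $Q$, a state $q_0$, a set $F\subseteq Q$, and a map $\delta:\Sigma\times Y\times Q^{out}\to Q$. An output $y:\mathrm{vert}(\mathcal D)\to Y$ determines states by
$$\rho(v)=\delta\big(l(v),y(v),\rho(v\cdot1),\dots,\rho(v\cdot out)\big),\qquad \rho(nil)=q_0 .$$
The output is *valid* if $\rho(s)\in F$. An input is *feasible* if it has a valid output.

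On trees, these are the relations between labels and outputs definable in monadic second-order logic [12].

## 3 Recursive Models

Let $\boldsymbol q^{-1}$ and $\boldsymbol q^{+1}$ list a variable at the children and at the parents, with a null state for $nil$. A CRCC with $m$ units computes
$$x_i(v)=\tau_i\big(l(v),\boldsymbol q^{-1}[x_1(v),\dots,x_i(v)],\boldsymbol q^{+1}[x_1(v),\dots,x_{i-1}(v)]\big),\qquad i=1,\dots,m,$$
and outputs $y(v)=g(l(v),x_1(v),\dots,x_m(v))$. As in [10], no neural realization is fixed: $\tau_i$ and $g$ are arbitrary. Our lower bounds therefore hold for every realization.

**Definition 2.** Let $h(r)$ be the least $m$ such that some CRCC with $m$ units gives valid outputs on all feasible trees of depth at most $r$. Define $H(n)$ likewise for trees with at most $n$ vertices. The task is *solvable* if $h(r)$ is always finite.

**Lemma 1.** *On trees, networks with $k+1$ units compute exactly the outputs in which $y(v)$ is a fixed function of $W_k(v)=(T_v,T_{v^1},\dots,T_{v^k})$.*

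*Proof.* The tuple $W_k(v)$ determines $l(v)$, the tuple $W_k$ at each child and, if $k\ge1$, the tuple $W_{k-1}$ at the parent. By induction on $k$ and on the height of $v$, it determines $x_1(v),\dots,x_{k+1}(v)$. Conversely, let $x_1(v)$ be an integer code of $T_v$ and put $x_{i+1}(v)=x_i(v^1)$. Then the states at $v$ encode $W_k(v)$. □

So identical sibling subtrees always receive identical outputs, and solvability only excludes tasks that forbid this. It is convenient to merge such siblings.

A *symbol* $a$ is a label together with a partition of a subset of the positions into $d\ge0$ classes, ordered by their least elements. The term $a(t_1,\dots,t_d)$ *expands* to the tree whose root has that label and carries the expansion of $t_i$ at every position of class $i$. The size of that class is the *weight* of the edge to $t_i$. The size $|t|$ is the number of vertices of the expansion, and $t_v$ is the subterm at $v$.

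An output on a term is valid if it is valid when copied to the expansion. We write $\delta_a(y,q_1,\dots,q_d)$ for the induced transition.

The *$k$-view* of a vertex $v$ of $t$ consists of $t_u$ and the path from $u$ to $v$. Here $u=v^k$, or $u$ is the root if $v^k=nil$. A *$k$-rule* maps $k$-views to $Y$. It is *correct* on $t$ if its output is valid or $t$ has no valid output. Every $k$-rule is also a $(k+1)$-rule.

**Lemma 2.** *For a solvable task, $h(r)-1$ is the least $k$ such that some $k$-rule is correct on all terms of height at most $r$. The same holds for $H(n)-1$ and terms of size at most $n$.*

*Proof.* All copies of a vertex $v$ of $t$ in the expansion have the same $W_k$, which the $k$-view of $v$ determines. So a network with $k+1$ units induces a $k$-rule. If $t$ has a valid output, its expansion is feasible. Hence the rule is correct whenever the network is.

Conversely, given a tree $T$, form a term $t$ by merging all identical siblings. Then $W_k$ determines the $k$-view of the corresponding vertex of $t$, so a network with $k+1$ units can apply the rule to $t$. If $T$ is feasible, solvability gives a network whose output on $T$ is valid. That output is constant on copies, so $t$ has a valid output, and a correct rule finds one. □

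## 4 Formal Determination of the Number of Units

Until Theorem 3, we consider trees only. Fix a solvable task. The idea is that limited context forces a network to fix some states before it has seen the supersource. We count how many times in succession it can afford to do so.

A *value* is a pair $(P,S)$ with $\emptyset\ne S\subseteq P\subseteq Q$. Think of $P$ as the states a subterm can reach, and of $S$ as those still reachable after earlier decisions. Let $N<3^{|Q|}$ be the number of values. We use the following notions.

- The order is $(P,S)\le(P,S')$ if $S\subseteq S'$. Values with different first components are incomparable.
- A symbol acts on sets by $a(S_1,\dots,S_d)=\{\delta_a(y,q_1,\dots,q_d):y\in Y,\ q_i\in S_i\}$, and on values componentwise. This action is monotone.
- *Committing* $(P,S)$ to a state $q\in S$ gives $(P,\{q\})$.
- A value is *safe* if $P\cap F\neq\emptyset$ implies $S\cap F\ne\emptyset$.
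- A *family* is a nonempty upward closed set of values. It is *admissible* if its members are safe and it is closed under all symbols, including those of arity zero.

The values $(P,P)$ form an admissible family.

A *block of depth $k$* is a term with holes, in which all holes have depth exactly $k$ and all other vertices have smaller depth. A *path block of depth $k$* is a path of $k$ edges of weight one from the root to a single hole; all other children of its vertices are *side leaves*. Holes and side leaves carry values. An *outcome* is obtained by committing the value of each hole to one of its states and then evaluating the term. Side leaves are not committed.

**Definition 3.** Let $R\subseteq R'$ be admissible families.

- $R\to R'$ if, for some $k\ge1$, every block of depth $k$ with hole values in $R$ has an outcome in $R'$.
- $R\Rightarrow R'$ if, for some $k\geq 1$, every path block of depth $k$ with side values in $R$ and hole value in $R'$ has an outcome in $R'$.

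Let $j$ be the supremum of the $\ell$ for which there is a chain $R_1\to\dots\to R_\ell$. Define $e$ likewise with $\Rightarrow$.

A chain of more than $N$ families has two equal consecutive members. Hence either $1\le j\le N$, or $j=\infty$ and $R\to R$ for some $R$. The same holds for $e$.

**Lemma 3.** *There is a constant $C\ge1$ such that $k=C$ witnesses every true instance of $\to$ and $\Rightarrow$. The numbers $j$ and $e$ are computable from the task.*

*Proof.* There are finitely many pairs of families, so for the first claim it suffices to show that if $k$ is a witness, so is $k+1$.

Given a block of depth $k+1$ with hole values in $R$, replace each vertex of depth $k$ by a hole carrying its uncommitted value. This value lies in $R$ by closure. Choose commitments with outcome in $R'$. Each chosen state has the form $\delta_a(y,q_1,\dots,q_d)$, where $q_i$ is available at the $i$-th original hole below it. Committing the original holes to these $q_i$ gives an outcome at least as large, hence in $R'$.

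For a path block, apply the hypothesis to its lowest $k$ edges, and then use the closure of $R'\supseteq R$.

For computability, consider the collection of the outcome sets of all blocks of depth $k$ with hole values in $R$. It ranges over a finite set and effectively determines the collection for depth $k+1$. So it is eventually periodic, and $\to$ is decidable. The same argument applies to the collection of maps on values induced by path blocks with side values in $R$. □

The next lemma yields the lower bounds.

**Lemma 4.** *Let $f$ be a $k$-rule, with $k\ge1$.*

1. *If $f$ is correct on all terms of height at most $\ell k+(\ell+1)N$, then $j\ge\ell+1$.*
2. *If $f$ is correct on all terms of size at most $\Delta^{(\ell+1)N}k^\ell$, then $e\ge\ell+1$.*

*Proof.* Call a vertex of $t$ *settled* if its depth is at least $k$. Its view, and hence its output under $f$, is the same in every term containing $t$.

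Let $P(t)$ be the set of root states of all outputs on $t$. Let $S(t)$ be the set of root states of the outputs that agree with $f$ on the settled vertices. Put $\alpha(t)=(P(t),S(t))$. Three facts follow.

(a) If $f$ is correct on $t$, then $\alpha(t)$ is safe. Indeed, the output of $f$ is among those defining $S(t)$.

(b) We have $\alpha(a(t_1,\dots,t_d))\le a(\alpha(t_1),\dots,\alpha(t_d))$, because a vertex settled in $t_i$ remains settled.

(c) In a block or path block of depth $k$, replace each hole or side leaf, of value $\beta$, by a term $t'$ with $\alpha(t')\le\beta$. Then the resulting term $t$ has $\alpha(t)$ below some outcome. Indeed, a term $t'$ placed in a hole is entirely settled in $t$. So $f$ fixes its root state $q$, and $q\in S(t')$. Commit the hole to $q$, and argue as in (b) at all other vertices.

*Part 1.* Let $R(b)$ be the upward closure of $\{\alpha(t):\mathrm{height}(t)\le b\}$. These families increase with $b$, so any $N$ consecutive integers include a $b$ with $R(b)=R(b+1)$. Call such a $b$ *stable*.

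By (b), symbols map $R(b)$ into $R(b+1)$. Thus $R(b)$ is closed when $b$ is stable. Choose stable numbers with
$$b_1<N,\qquad b_i+k\le b_{i+1}<b_i+k+N .$$
Then $b_{\ell+1}\le\ell k+(\ell+1)N$, so $R(b_1),\dots,R(b_{\ell+1})$ are admissible by (a).

Any block of depth $k$ with hole values in $R(b_i)$ can be filled as in (c) to give a term of height at most $b_i+k$. It therefore has an outcome in $R(b_{i+1})$. Hence $R(b_i)\to R(b_{i+1})$.

*Part 2.* Let $R[b]$ be the upward closure of $\{\alpha(t):|t|\le b\}$. By (b), symbols map $R[b]$ into $R[\Delta b]$. Now call $b$ stable if $R[b]=R[\Delta b]$. One of $b,\Delta b,\dots,\Delta^{N-1}b$ is always stable. Choose stable numbers with
$$b_1\le\Delta^N,\qquad \Delta kb_i\le b_{i+1}\le\Delta^Nkb_i .$$
As before, $R[b_1],\dots,R[b_{\ell+1}]$ are admissible.

Take a path block of depth $k$ with side values in $R[b_i]$ and hole value in $R[b_{i+1}]$. Its path edges have weight one, so it can be filled as in (c) to give a term of size at most $b_{i+1}+\Delta kb_i\le\Delta b_{i+1}$. It therefore has an outcome in $R[\Delta b_{i+1}]=R[b_{i+1}]$. Hence $R[b_i]\Rightarrow R[b_{i+1}]$. □

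For the upper bounds we fix states in advance at selected vertices. A *plan* on $t$ is a set of non-root vertices, called *anchors*, with a state $q_u$ for each anchor $u$.

Define $\mathrm{val}(v)$ bottom-up by applying the symbol of $v$ to the values of its children, after committing each anchor child $u$ to $q_u$. We require that $q_u$ belong to the second component of $\mathrm{val}(u)$ and that the value of the root be safe.

**Lemma 5.** *Let $c\geq1$, and suppose each term of a class has a plan such that:*

1. *the restriction of the plan to any subterm $t_u$ is determined by the $c$-view of $u$;*
2. *every vertex $v$ has an anchor or the root among $v,v^1,\dots,v^b$.*

*Then some $(b+c)$-rule is correct on the class.*

*Proof.* The first component of the root value is the set of all reachable root states. Give the root a state from the second component, in $F$ if possible.

Proceed downwards. At a vertex with state $q$, choose $(y,q_1,\dots,q_d)$ with $\delta_a(y,q_1,\dots,q_d)=q$, where each $q_i$ is available at the $i$-th child after its commitment, if any. All choices are made in a fixed order of preference. By safety, the output is valid whenever a valid output exists.

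An anchor $u$ receives $q_u$ whatever happens above it. So $y(v)$ is determined by the subterm and the plan at the nearest anchor or root at or above $v$. The $(b+c)$-view of $v$ determines these. □

**Lemma 6.** *If $j<\infty$, then $h(r)\le r/j+(j+3)C+2$. If $j=\infty$, then $h$ is bounded.*

*Proof.* Take a chain $R_1\to\dots\to R_j$. If $j=\infty$, take all $R_i$ equal to one family $R$ with $R\to R$.

Suppose some vertices of a term are *marked*, so that any two marks on a downward path are at distance at least $C$, and no downward path has more than $j-1$ marks. Let the anchors be the vertices exactly $C$ steps below a mark. Call a vertex *inner* if it is between $1$ and $C-1$ steps below a mark. By the spacing, neither marks nor anchors are inner.

Let $\mu(v)$ be the largest number of marks on a downward path starting at $v$. We choose the commitments bottom-up so that
$$\mathrm{val}(v)\in R_{1+\mu(v)}\quad\text{for every vertex $v$ that is not inner.}\tag{1}$$

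*Base Case:* $v$ is a leaf. Then (1) holds by closure under symbols of arity zero.

*Inductive Step:* If $v$ is neither marked nor inner, its children are neither inner nor anchors, and closure gives (1). If $v$ is marked, the anchors $C$ steps below it have values in $R_{\mu(v)}$. They are the holes of a block of depth $C$ rooted at $v$. Commit them by the first choice whose outcome lies in $R_{1+\mu(v)}$.

The root is not inner, so this is a plan. The choice at a mark depends only on its subterm and the marks in that subterm. It remains to place the marks.

*Finite $j$.* For terms of height at most $r$, put $L=\lceil(r+1)/j\rceil$. The *zone* of $v$ is $\lfloor\mathrm{height}(t_v)/L\rfloor\in\{0,\dots,j-1\}$. A *border* is a non-root vertex whose zone is smaller than that of its parent. A downward path has at most $j-1$ borders.

Mark each border that has no border among its $C-1$ nearest proper ancestors. The marks are properly spaced and are determined by $C$-views. So condition 1 of Lemma 5 holds with $c=2C$.

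From any vertex $v$, go up $C$ steps. Heights increase strictly, so fewer than $L$ further steps reach a border or the root. From a border, at most $jC$ further steps reach a mark. If the root is not reached, this mark is at least $C$ steps above $v$, and the path to it contains an anchor. So condition 2 holds with $b=L+(j+1)C$. Since $L\le r/j+1$, Lemmas 2 and 5 give the bound.

*Infinite $j$.* Colour the vertices bottom-up. Give each the least positive integer not used by its proper descendants at distance less than $C$. At most $K=\Delta^C$ colours occur.

Let $M_0$ contain all vertices. Obtain $M_i$ from $M_{i-1}$ by deleting each vertex of colour $i$ that has a proper ancestor in $M_{i-1}$ at distance less than $C$. That ancestor has another colour, so it survives this step.

Mark $M_K$. The marks are properly spaced, since otherwise the lower of two close marks would have been deleted. They are determined by $KC$-views, and every vertex has a mark at most $KC$ steps above it. Lemma 5 applies with $b=c=(K+1)C$ to all terms. □

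**Theorem 1.** *For every solvable finite-state task on trees, exactly one of the following holds.*

1. *$j=\infty$, and $h$ is bounded.*
2. *$1\le j<3^{|Q|}$, and for all $r$,*
$$\frac rj-2N\;<\;h(r)\;\le\;\frac rj+(j+3)C+2 .$$

*The case that holds, and the value of $j$, are computable from the task.*

*Proof.* By Lemmas 3 and 6, only the lower bound remains. By Lemma 2, some $h(r)$-rule is correct on all terms of height at most $r$. Lemma 4 with $\ell=j$ forces $r<jh(r)+(j+1)N$. □

We now turn from depth to size.

**Lemma 7.** *If $R_1\Rightarrow\dots\Rightarrow R_\ell$, and $B\ge2$ is an integer with $B^\ell>n$, then $H(n)\le2CB\ell+C+1$.*

*Proof.* In a term of size at most $n$, give $v$ *level* $i$ if $B^{i-1}\le|t_v|<B^i$. Call $v$ *plain* if its level is at least two, exactly one child has the same level, and the edge to that child has weight one. Put $\mathrm{run}(v)=1+\mathrm{run}(\text{that child})$ for plain $v$, and $\mathrm{run}(v)=0$ otherwise.

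Mark $v$ if $\mathrm{run}(v)$ is a positive multiple of $C$. Its anchor is the vertex $C$ steps down along children of the same level. Call the $C-1$ vertices in between *inner*. Their runs are not multiples of $C$, so they are neither marks nor anchors.

As in (1), we maintain $\mathrm{val}(v)\in R_i$ for every vertex $v$ of level $i$ that is not inner. At unmarked vertices this follows from closure.

A mark of level $i$ is the root of a path block of depth $C$ whose hole is its anchor, with value in $R_i$. The side children have lower levels than their parents, so they are neither inner nor anchors, and their values lie in $R_{i-1}$. Choose the first commitment with outcome in $R_i$. This gives a plan that satisfies condition 1 of Lemma 5 with $c=C$.

Consider an upward path without anchors. It has fewer than $B$ vertices of level one. Let $w_0,\dots,w_p$ be its vertices of some level $i\ge2$.

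If $w_z$ is not plain and $z\ge1$, then $|t_{w_z}|\ge|t_{w_{z-1}}|+B^{i-1}$. This happens at most $B-2$ times. Moreover, any $2C$ consecutive plain vertices on the path include a mark and its anchor. Hence the path has fewer than $2CB$ vertices of each level, and condition 2 holds with $b=2CB\ell$. □

**Theorem 2.** *For every solvable finite-state task on trees, $H(n)$ is bounded if $j=\infty$, is $\Theta(\log n)$ if $j<\infty$ and $e=\infty$, and is $\Theta(n^{1/e})$ if $e<\infty$.*

*Proof.* The first case follows from $H(n)\le h(n)$.

If $e<\infty$, Lemma 4 with $\ell=e$ and $k=H(n)$ gives $H(n)>\Delta^{-2N}n^{1/e}$. Lemma 7 with $B=\lfloor n^{1/e}\rfloor+1$ gives the matching upper bound.

If $e=\infty$, Lemma 7 with $B=2$ and $\ell=\lfloor\log_2n\rfloor+1$ gives $H(n)=O(\log n)$. A tree of depth $r$ has at most $\Delta^r$ vertices, so $H(n)\ge h(\lfloor\log_\Delta n\rfloor)$. This is $\Omega(\log n)$ when $j<\infty$. □

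All the unbounded cases occur.

**Proposition 1.**

1. *For every $j\ge1$ there is a task on sequences, with $O(\log(j+1))$ states, such that $h(r)=\lfloor r/j\rfloor+1$ for all $r\ge j$.*
2. *For every $e\geq1$ there is a task on binary trees with $H(n)=\Theta(n^{1/e})$.*
3. *There is a task on binary trees with $H(n)=\Theta(\log n)$.*

*Proof.* We use Lemma 1 throughout, and call $k$ the lookahead.

*Part 1.* Write a sequence as $v_0,v_1,\dots$, from the leaf to the supersource. A label consists of a counter $c\in\{0,\dots,j\}$ and two bits $\epsilon$ and $b$. Cut the sequence after each vertex with $\epsilon=1$. A piece that is followed by a vertex is a *round*.

An output consists of a guess bit and the index of a binary digit. It is valid if at least one of the following holds:

- the first counter is not $0$, or the last is not $j$;
- for some $i$, the numbers $c(v_i)+\epsilon(v_i)$ and $c(v_{i+1})$ differ in the digit named at $v_i$;
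- in some round, all guesses equal the bit $b$ of the vertex following the round.

The checker stores one index and a constant number of bits.

If the counters are incorrect, lookahead one suffices to expose them. Otherwise there are exactly $j$ rounds, and one has at most $\lfloor r/j\rfloor$ vertices. With lookahead $\lfloor r/j\rfloor$, all vertices of that round see the bit to be guessed.

Conversely, suppose $j(k+1)\le r$. Take correct counters, $j$ rounds of $k+1$ vertices each, and one final vertex. The first vertex of a round does not see beyond that round. Choosing the bits $b$ in order makes its guess wrong in every round. Hence $k\ge\lfloor r/j\rfloor$ is necessary.

*Part 2.* A *comb of order $i$* has a nonempty *spine* of vertices labelled $i$, linked through position 1. If $i>1$, each spine vertex has a comb of order $i-1$ at position 2. Every vertex also carries a bit. An output is valid if the input is a comb of order $e$ and, on some spine, all outputs equal the bit at the top of that spine.

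Some spine has at most $n^{1/e}$ vertices, so lookahead $\lceil n^{1/e}\rceil$ suffices. Conversely, give every spine $k+2$ vertices, for a total of at most $(k+3)^e$. The lowest vertex of a spine does not see its top. Choosing the top bits bottom-up defeats every spine.

*Part 3.* Labels are bits. An output is valid if every vertex has zero or two children and some leaf outputs the label of the supersource. Some leaf has depth at most $\log_2n$, so lookahead $\lfloor\log_2n\rfloor+1$ suffices.

Conversely, take the perfect tree of depth $k+1$ with all non-root labels zero. With lookahead $k$, all its leaves give the same output, independently of the root label. □

Part 1 with $j=1$ shows that the bound $r+1$ of [10] is attained by a finite-state task. Together with Theorem 1, it also shows that the largest finite $j$ for $q$ states is $2^{\Theta(q)}$.

Finally, let $h^*(r)$ be defined like $h(r)$, but over all feasible DPAGs with indegree and outdegree at most two. Consider a deterministic Turing machine that runs forever on an initially blank, one-way infinite tape. Designate some of its states, and let $\varphi(r)$ count the times $t<r$ at which its state is designated.

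**Theorem 3.** *From the machine one can construct a finite-state task with*
$$\varphi(r)+1\le h^*(r)\le\max\{3,\varphi(r)+1\}.$$

*Proof.* Let $c_t(i)$ be the content of cell $i$ at time $t$, including the state if the head is there. Cell $-1$ is an end marker, and cells $i>t$ are blank.

The *triangle* $G_r$ has vertices $(t,i)$ for $0\le i\le t\le r$. For $t<r$, the children are $(t,i)\cdot1=(t+1,i+1)$ and $(t,i)\cdot2=(t+1,i)$. The label of $(t,i)$ records:

- the cells $c_t(i-1),c_t(i),c_t(i+1)$;
- the flags $[i=0]$ and $[i=t]$;
- a bit $b$ saying whether the state at time $t$ is designated;
- the bits $U=[i\le\varphi(t)]$ and $Z=[i\le\varphi(r)]$.

The supersource also carries a free bit. Apart from that bit, the labels of a triangle are forced by the initial cells, flags and $U$ at the supersource, together with these local conditions.

- The flag $[i=0]$ passes to child 2 and is false at child 1. The flag $[i=t]$ passes to child 1 and is false at child 2.
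- The middle cells of the children follow the machine's transition. Siblings agree on shared cells, and the flags fix cells $-1$ and $t+1$.
- Siblings have the same $b$, and $b$ is correct at the head.
- If $b=1$, then $U$ passes to child 1, and child 2 of a vertex with $i=0$ has $U=1$. If $b=0$, then $U$ passes to child 2, and child 1 of a vertex with $i=t$ has $U=0$.
- The bit $Z$ equals $U$ at a leaf, and equals the $Z$ of child 2 elsewhere.

Call a DPAG *legal* if it satisfies these conditions, every vertex has zero or two children, and siblings are both leaves or both internal. A *target* is a vertex whose label has $[i=t]=Z=1$.

Outputs are pairs of bits $(y,z)$. An output is valid if the input is legal and at least one of the following holds:

- (A) some vertex $v$ has $z(v\cdot1\cdot2)\ne z(v\cdot2\cdot1)$;
- (B) at every target, $y$ equals the free bit.

A finite-state checker can verify all of this.

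*Lower bound.* On $G_r$, alternative (A) is impossible. So the target $(\varphi(r),\varphi(r))$ must output the free bit. By induction on the defining equations, the first $m$ states at $(t,i)$ depend only on labels in rows $t-m+1$ and beyond. Hence $m\ge\varphi(r)+1$.

*Upper bound.* Let $x_1(v)$ encode the tree $\mathrm{unf}(v)$ obtained by unfolding the DPAG below $v$. Let $x_{i+1}(v)$ encode the set of unfoldings of the vertices that have a path of length $i$ to $v$. This can be computed from $x_i$ at the parents. Fix a linear order on trees.

Put $z(u)=1$ exactly when some grandparent $v$ of $u$ has
$$\{\mathrm{unf}(v\cdot1\cdot2),\mathrm{unf}(v\cdot2\cdot1)\}=\{\mathrm{unf}(u),T'\}\quad\text{with }T'<\mathrm{unf}(u).$$
Three units suffice for this. Suppose the two unfoldings differ at some $v$. Among all such pairs, take one containing the least tree. Its larger member has $z=1$ and its smaller member has $z=0$, so (A) holds.

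Otherwise, in a legal input, the unfolding at the end of a path from $s$ depends only on the length $t$ of the path and its number $i$ of steps in position 1. Consecutive pairs $(t,i)$ and $(t,i+1)$ occur as siblings, so all leaves lie in one row $r'\le r$. The input therefore has the same unfolding as $G_{r'}$.

Every target is then within $\varphi(r')\le\varphi(r)$ steps of the supersource, which is the only vertex with both flags set. With $\varphi(r)+1$ units the target reads the free bit, and (B) holds. □

A cyclic finite control gives $\varphi(r)=\gamma r+O(1)$ for any rational $\gamma\in[0,1]$. One designated step per sweep over a growing segment gives $\Theta(\sqrt r)$. One designated step per new digit of a binary counter gives $\Theta(\log r)$. If the designated steps are those after a simulated machine halts, then $h^*$ is bounded exactly when that machine never halts. So boundedness of $h^*$ is undecidable.

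## 5 Conclusion

For solvable finite-state tasks on trees, the number of CRCC units is governed by how many successive early commitments the task tolerates. If any number is tolerated, a bounded network suffices. If at most $j-1$ are tolerated, the optimum is $r/j+O(1)$. Shared descendants destroy this law already at indegree two.

The lower bounds hold for every neural realization. The upper bounds use unrestricted transition and output functions, and we do not claim that sigmoidal units attain them. The best additive constants, as functions of the number of checker states, remain open.
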